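\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EMD}{\operatorname{EMD}}
\newcommand{\PEE}{\operatorname{PEE}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hp}{\widehat{\theta}}

\begin{document}
\begin{frontmatter}

\title{Constant-Factor $K$-Median Guarantees for Compressive Parameter Estimation
at Every Resolvable Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mo and Duarte estimate the $K$ parameters of a signal that is sparse in a parametric dictionary by
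$K$-median clustering of its correlations with the dictionary. Their main guarantee concerns
noiseless, uncompressed, exactly sparse signals, and it needs a separation that grows with $K$, the
dynamic range and the desired accuracy. We remove these restrictions by sharpening the correlations
before clustering them. Consider any dictionary with smooth, integrably decaying correlations on a
parameter space of fixed dimension and volume $n$. Fix any separation $\zeta$ at which some
estimator, however slow, is stable. We give a polynomial-time algorithm that takes
$O(K\log(2+n/K))$ Gaussian measurements of the signal generated by an \emph{arbitrary} complex
measure and returns $K$ atoms. Its error in the thresholded earth mover's distance is at most a
constant times the best $K$-median cost with $\zeta$-separated centers, plus $O(\sqrt K)$ times the
noise level. The number of measurements is optimal. For noiseless sparse signals with dynamic range
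$r$, the parameter error falls below $\sigma$ after $O(\log(Kr/\sigma))$ iterations.
\end{abstract}

\begin{keyword}
compressive sensing \sep parameter estimation \sep $K$-median clustering \sep
earth mover's distance \sep instance optimality
\end{keyword}
\end{frontmatter}

\section{Introduction}

In time delay estimation, frequency estimation and source localization, the observed signal is a
combination of a few elements of a parametric dictionary (PD), and one wants their parameters.
Elements with nearby parameters are almost parallel. Thus the Euclidean error of the coefficient
vector, which compressive sensing usually controls, says little about the parameters. The earth
mover's distance (EMD) is more informative because it charges for how far a coefficient has moved.
Sparse approximation in the EMD is, in turn, a $K$-median clustering problem.

The EMD is also the natural measure of modeling error. A physical source may be spread around its
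nominal position, and it is then close to a point in the EMD but not in total variation. One would
like an estimator whose error is proportional to this spread, that is, to the $K$-median cost of the
sources. This paper constructs such an estimator.

\subsection{Prior Work}

Mo and Duarte \cite{MD} cluster the correlations between the signal and the PD. Suppose that the
correlation function $\lambda$ is even, nonnegative, decreasing away from the origin and integrable,
and put $\Lambda(t)=\int_{-\infty}^t\lambda$. Their main result \cite[Theorem~2]{MD} bounds the
total parameter error by $K\sigma$ if the minimum separation satisfies
\begin{equation}\label{eq:MD}
\zeta\ \ge\ 2\Lambda^{-1}\!\left(2\Lambda(0)\left(1-
\frac{\Lambda(\sigma)/\Lambda(0)-1}{(2K-2)r+1}\right)\right)+2\sigma ,
\end{equation}
where $r$ is the dynamic range. The parameters must be one-dimensional and far from the ends of
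their range. The signal must be exactly sparse and observed without noise or compression.

The strongest guarantees we know for general PDs use total variation minimization. Bernstein et al.\
\cite{BLPF} prove exact recovery without compression at a separation that is independent of $K$ and
$r$ and proportional to the decay length of the correlations. For a Gaussian pulse of unit width it
is about $6.6$, or about $3$ with a dedicated analysis. Poon, Keriven and Peyr\'e \cite{PKP} allow
random measurements, in number linear in $K$ up to logarithms. They need a separation at which
distinct atoms interact weakly, and they measure modeling error in total variation.

More is known for frequency estimation from $N$ samples. Without compression, total variation
minimization succeeds at a separation of about $2.52$ bins \cite{FG}, and the threshold for stable
recovery is two bins \cite{Moitra}. A recent multidimensional method needs a sufficiently large
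constant number of bins \cite{FL}. Exactly sparse signals can be recovered from $O(K\log N)$
Gaussian measurements at four bins \cite{HS}, and from $O(K\log^2N)$ scaled Gaussian measurements
without separation \cite{CQXY}; see \cite{WCXY} for a fast algorithm. These results are specific to
exponentials and do not compare the error with a $K$-median cost.

Indyk and Price \cite{IP} do obtain a constant-factor EMD guarantee from $O(K\log(n/K))$
measurements, with no separation and no thresholding of the distance. Their measurements are
specially designed and act on the coefficients themselves, which are inaccessible once a PD has
blurred them. Gribonval et al.\ \cite{GBKT} treat $K$-median clustering with separated centers from
roughly $K^2$ random Fourier features, using a decoder not known to be efficient. Eftekhari et al.\
\cite{ETTTT} give transport error bounds for nonnegative measures observed through Chebyshev
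systems.

\subsection{Contribution}

Our main result, Theorem~\ref{thm:main}, is a bound of the form
\[
\EMD(\hmu,\mu)\le C\bigl(\OPT(\mu)+\sqrt K\,\|e\|_2+2^{-T}\|\mu\|\bigr).
\]
Here $\mu$ is any complex measure, $e$ is any noise vector, $T$ is the number of iterations, and
$\hmu$ has at most $K$ atoms. The quantity $\OPT(\mu)$ is at most the $K$-median cost of any
$\zeta$-separated set of centers. The constant does not depend on $K$, on the amplitudes or on the
size of the parameter space. To our knowledge, this is the first constant-factor EMD guarantee for a
polynomial-time method with generic compressive measurements of a PD.

The hypotheses are close to the weakest possible. The number of Gaussian measurements is optimal up
to a constant (Theorem~\ref{thm:gauss}). For smooth decaying correlations, the separation can be any
value at which exactly sparse, uncompressed signals admit a stable estimator
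(Theorem~\ref{thm:resolve}). For Gaussian pulses this allows every $\zeta>0$. Every signal admitted
by \eqref{eq:MD} is covered as well (Theorem~\ref{thm:examples}).

Several tools are borrowed. Localization by a slowly varying partition of unity goes back to
Sj\"ostrand \cite{Sj}, and Cheng, Jiang and Sun \cite{CJS} solve stable linear systems by iterating
local solutions. We use the observation that multiplying a separated measure by a window leaves it
separated, so the same idea applies to this nonconvex model. The selection of windows follows
iterative hard thresholding \cite{BD}. The final reduction to $K$ atoms follows \cite{IP}.

\subsection{Organization}

Section~\ref{sec:background} fixes notation. Section~\ref{sec:method} describes the algorithm and
states its guarantees. Section~\ref{sec:examples} applies them to time delay and frequency
estimation, and Section~\ref{sec:discussion} discusses their limitations. Proofs are in the
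appendices.

\section{Background}\label{sec:background}

\subsection{Parameter Estimation}

Let $L$ be a positive integer. The parameter space $\Theta$ is the cube $[0,L]^d$ or the torus
$(\R/L\Z)^d$, with Euclidean distance $|\theta-\theta'|$. In the case of the torus we assume
throughout that $L$ exceeds a sufficiently large constant. A PD is a continuous map $\psi$ from
$\Theta$ to a Hilbert space $\cH$. For a finite complex measure $\mu$ on $\Theta$ we observe
\[
y=\Phi\Psi\mu+e,\qquad \Psi\mu=\int\psi\,d\mu ,
\]
where $\Phi$ is a measurement matrix, or the identity if there is no compression.

Let $\cM$ be the set of measures $\sum_ic_i\delta_{\theta_i}$ with at most $K$ atoms, complex
amplitudes, and $|\theta_i-\theta_j|\ge\zeta$ for $i\ne j$. For such a measure put
$c_{\min}=\min_i|c_i|$ and $r=\max_i|c_i|/c_{\min}$. The parameter estimation error
$\PEE(\theta,\hp)$ of two $K$-point sets is the minimum of $\sum_i|\theta_i-\hp_i|$ over all
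matchings. We write $\kappa=\min\{1,\zeta/2\}$.

\subsection{Correlations and Proxies}

Fix filters $\varphi_j\in\cH$ attached to locations $t_j$ in $\R^d$, or in the torus. The
\emph{proxy} of a signal $x$ is the sequence $(\langle x,\varphi_j\rangle)_j$. With the correlation
functions $\lambda_j(\theta)=\langle\psi(\theta),\varphi_j\rangle$, the proxy of $\Psi\nu$ is
\[
A\nu=\Bigl(\int\lambda_j\,d\nu\Bigr)_j .
\]
Matched filters $\varphi_j=\psi(t_j)$ give the proxy of \cite{MD}. We allow other filters in order
to handle rough or slowly decaying correlations.

\subsection{Earth Mover's Distance}

For $f:\Theta\to\CC$, let $\|f\|_{\BL}$ be the larger of $\sup|f|$ and the Lipschitz constant of
$f$. Define
\[
\|\nu\|=\sup\Bigl\{\Bigl|\int f\,d\nu\Bigr|:\|f\|_{\BL}\le1\Bigr\},\qquad
\EMD(\mu,\mu')=\|\mu-\mu'\| .
\]
This is the EMD with a thresholded ground distance, as in \cite{PW}. Moving a unit of mass costs
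$D(\theta,\theta')=\min\{|\theta-\theta'|,2\}$, and creating or deleting it costs $1$. The
definition applies to complex measures of unequal mass.

\subsection{$K$-Median Clustering}

The $K$-median cost of centers $\theta_1,\dots,\theta_K$ for $\mu$ is
$\int\min_iD(\theta,\theta_i)\,d|\mu|(\theta)$. Moving all of $\mu$ to the nearest centers changes
it by at most this cost in the EMD. Hence
\[
\OPT(\mu)=\inf_{\mu_*\in\cM}\EMD(\mu,\mu_*)
\]
is at most the cost of any $\zeta$-separated centers. For finitely many weighted points in a metric
space, one can choose $K$ of them as centers, in polynomial time, with cost within an absolute
constant factor of the best such choice \cite{Arya}.

\section{Clustering Methods with a Sharpened Proxy}\label{sec:method}

\subsection{Estimation Errors}

We first relate the EMD to the parameter error. The following lemma is proved in \ref{app:pee}.

\begin{lemma}\label{lem:pee}
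Let $\mu=\sum_ic_i\delta_{\theta_i}\in\cM$ and let $\mu'$ have finite support. Then
\begin{equation}\label{eq:tent}
\sum_i|c_i|\min\{\kappa,\dist(\theta_i,\supp\mu')\}\le\EMD(\mu,\mu').
\end{equation}
Suppose that $\mu$ has $K$ atoms, $\mu'$ has at most $K$, and $\EMD(\mu,\mu')<\kappa c_{\min}$.
Then $\mu'$ has exactly $K$ atoms $\hp_i$, and $\PEE(\theta,\hp)\le\EMD(\mu,\mu')/c_{\min}$.
\end{lemma}

The last inequality is the one in \cite[Theorem~1]{MD}. Some smallness assumption is needed for it.
For large $R$, the measures $\delta_0+\delta_1+2\delta_R$ and $2\delta_0+\delta_R+\delta_{R+1}$ are
at distance $2$, while their parameter error is $R$.

\subsection{Limits of Direct Clustering}\label{sec:direct}

No better analysis of direct clustering can remove $r$ and $\sigma$ from \eqref{eq:MD}. Take
$\lambda(\omega)=\exp(-|\omega|)$ and the proxy $r\lambda(\omega)+\lambda(\omega-\zeta)$ on $\R$,
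with $r\ge5$ and $\zeta\ge4$. Suppose that the two cluster medians lie within $\sigma\le0.1$ of $0$
and $\zeta$. The boundary $m$ between the clusters then lies within $\sigma$ of $\zeta/2$. The
second cluster has equal weight on the two sides of its median $\hp_2$, which gives
\[
2\sigma\ \ge\ r\bigl(\exp(-m)-2\exp(-\hp_2)\bigr)-\exp(m-\zeta)\ \ge\ \tfrac13\,r\exp(-\zeta/2).
\]
Thus $\zeta\ge2\ln(r/(6\sigma))$. The tail of the strong component displaces the median of the weak
one, so it has to be subtracted before clustering.

\subsection{Sharpening the Proxy}

\emph{Windows.} Fix a width $w$, with $L/w$ an integer in the case of the torus. For each node
$\omega\in w\Z^d$, the hat function $\prod_{l=1}^d(1-|\theta_l-\omega_l|/w)_+$ is supported on a
closed cube $Q$, which we call a window. We denote this function by $\chi_Q$ and discard it if it
vanishes on $\Theta$. The remaining $\chi_Q$ sum to one on $\Theta$. They act on proxies by
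$(\chi_Qv)_j=\chi_Q(t_j)v_j$.

Let $J_Q=\{j:\dist(t_j,Q)\le w\}$. For $j\in J_Q$, let $\pi_{Q,j}$ be a polynomial of bounded degree
that approximates $\lambda_j$ on $Q\cap\Theta$. For $\nu$ supported in $Q$, put
$(A_Q\nu)_j=\int\pi_{Q,j}\,d\nu$ if $j\in J_Q$, and $(A_Q\nu)_j=0$ otherwise. The width and the
polynomials are specified in \ref{app:main}.

\emph{Decompression.} When $\Phi\ne I$, we estimate a residual signal from its measurements $y_t$
by a convex program. Fix a small constant $\eta>0$ and a grid in $\Theta$ of step $h$. Let
$\mathcal D$ consist of the measures $\delta_p$ at the grid points and the dipoles
$(\delta_{p'}-\delta_p)/h$ at pairs of adjacent grid points. Write
$\nu_a=\sum_{u\in\mathcal D}a_uu$. We compute a vector $\widehat a$ that minimizes
\begin{equation}\label{eq:program}
\mathcal J(a)=2\|y_t-\Phi\Psi\nu_a\|_2+\eta K^{-1/2}\|a\|_1
\end{equation}
up to a factor of two. The penalty is a discretized EMD norm; penalties of this kind are studied in
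\cite{CIW}.

Algorithm~\ref{alg} combines these steps. It needs no threshold, no bound on the amplitudes and no
estimate of the noise.

\begin{algorithm}[t]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{Sharpened $K$-Median Estimator}\label{alg}
\begin{algorithmic}[1]
\REQUIRE measurements $y$, matrix $\Phi$, sparsity $K$, separation $\zeta$, iteration count $T$
\ENSURE a measure $\hmu$ with at most $K$ atoms $\hp_i$
\STATE $\mu^{(0)}=0$
\FOR{$t=0,\dots,T-1$}
\STATE $y_t=y-\Phi\Psi\mu^{(t)}$
\STATE $x_t=y_t$ if $\Phi=I$; otherwise $x_t=\Psi\nu_{\widehat a}$ with $\widehat a$ from
\eqref{eq:program}
\STATE $v=(\langle x_t,\varphi_j\rangle)_j$, and $z_Q=A_Q(\chi_Q\mu^{(t)})+\chi_Qv$ for each window
$Q$
\STATE $S=$ the $2^dK$ windows with the largest $\|z_Q\|_1$, or all windows if there are fewer
\STATE $\mu_Q\in\arg\min\{\|A_Q\mu'-z_Q\|_1:\mu'\in\cM,\ \supp\mu'\subset Q\}$ for $Q\in S$, and
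$\mu_Q=0$ for $Q\notin S$
\STATE $\mu^{(t+1)}=\sum_Q\mu_Q$
\ENDFOR
\STATE find a constant-factor $K$-median clustering of the atoms of $\mu^{(T)}$, weighted by
magnitude, in the metric $D$
\STATE move each atom to its center $\hp_i$ to obtain $\hmu$
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}

Let $b,\alpha>0$, and let $E:[0,\infty)\to[0,\infty)$ be nonincreasing with
$\int_{\R^d}E(|\theta|)\,d\theta<\infty$. We use three conditions.
\begin{itemize}
\item[(C1)] \emph{Correlation Decay:} Each closed unit ball contains at most $b$ of the $t_j$, and
$\sum_j|\langle x,\varphi_j\rangle|^2\le b^2\|x\|_2^2$ for all $x$. The $\lambda_j$ are $C^2$, with
$|\partial^\beta\lambda_j(\theta)|\le E(|\theta-t_j|)$ for $|\beta|\le2$.
\item[(C2)] \emph{Stability:} $\|A\nu\|_1\ge\alpha\|\nu\|$ for all $\nu\in\cM-\cM$.
\item[(C3)] \emph{Measurements:} Either $\Phi=I$, or $\cH=\CC^N$, the map $\psi$ is $C^2$ with
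$\|\partial^\beta\psi\|_2\le b$ for $|\beta|\le2$, and the $M\times N$ matrix $\Phi$ satisfies
\begin{equation}\label{eq:width}
\|\Psi\nu\|_2\le2\|\Phi\Psi\nu\|_2+\eta K^{-1/2}\|\nu\|\qquad\text{for all measures }\nu .
\end{equation}
\end{itemize}
Condition (C2) does not ask distinct atoms to be weakly correlated, since $\alpha$ may be any
positive number. Inequality \eqref{eq:width} is a robust width property in the sense of \cite{CM}.

We count arithmetic operations, comparisons, real roots of polynomials of bounded degree, and
evaluations of $\lambda_j$ or of an entry of $\psi$ at unit cost. When $\Phi=I$, the input is the
proxy of $y$. The following theorem is proved in \ref{app:main}.

\begin{theorem}\label{thm:main}
There are constants $\eta,C>0$, depending only on $d,\zeta,b,\alpha$ and $E$, such that the
following holds under (C1)--(C3). For every finite complex measure $\mu$ on $\Theta$, every noise
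vector $e$ and every $T\ge1$, Algorithm~\ref{alg} returns a measure with at most $K$ atoms that
satisfies
\begin{equation}\label{eq:main}
\EMD(\hmu,\mu)\le\mathcal E:=C\bigl(\OPT(\mu)+\sqrt K\,\|e\|_2+2^{-T}\|\mu\|\bigr).
\end{equation}
The running time is polynomial in $K,L,M,N,\|\Phi\|$ and $T$, with an exponent depending only on
$d$.
\end{theorem}

If $\mu\ge0$, testing \eqref{eq:main} against $\min\{1,\dist(\cdot,\hp)\}$ shows that the returned
centers have $K$-median cost at most $2\mathcal E$ for $\mu$. The algorithm thus clusters the hidden
measure nearly as well as any separated centers could, although it sees only blurred and compressed
data. For sparse signals we obtain the following improvement of \cite[Theorem~2]{MD}.

\begin{corollary}\label{cor:pee}
In Theorem~\ref{thm:main}, let $\mu\in\cM$ have $K$ atoms. If $\mathcal E<\kappa c_{\min}$, then
\[
\PEE(\theta,\hp)\le C\bigl(\sqrt K\,\|e\|_2/c_{\min}+2^{-T}Kr\bigr).
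\]
In particular, if $e=0$ and $T>\log_2(CKr/\min\{\sigma,\kappa\})$, then
$\PEE(\theta,\hp)\le\sigma$.
\end{corollary}

This follows from Lemma~\ref{lem:pee}, because $\OPT(\mu)=0$ and $\|\mu\|\le Krc_{\min}$. The
quantities $K$, $r$ and $\sigma$ have moved from the separation into the logarithm that counts
iterations. The amplitudes may be complex, and the parameters may lie on the boundary of $\Theta$.

\subsection{Effect of Compression}

The next theorem, proved in \ref{app:gauss}, verifies (C3) for Gaussian measurements. One draw of
$\Phi$ serves for all measures and all noise vectors.

\begin{theorem}\label{thm:gauss}
Let $\psi:\Theta\to\CC^N$ be $C^2$ with $\|\partial^\beta\psi\|_2\le b$ for $|\beta|\le2$. Let
$\Phi\in\R^{M\times N}$ have independent $\mathcal N(0,1/M)$ entries. If
\[
M\ge C(d,b,\eta)\,K\log(2+L^d/K),
\]
then \eqref{eq:width} holds with probability at least $1-\exp(-M/200)$.
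\end{theorem}

This order is necessary for any matrix and any decoder with $\EMD(\hmu,\mu)\le C\OPT(\mu)$ in the
noiseless case. Indeed, let $\mu=\sum_pz_p\delta_p$ be supported on $n\asymp L^d$ points at mutual
distance at least $\max\{\zeta,2\}$. Then $\OPT(\mu)$ is at most the $\ell_1$ error of the best
$K$-term approximation of $z$. The numbers $\widehat z_p=\int(1-|\theta-p|)_+\,d\hmu$ satisfy
$\|\widehat z-z\|_1\le\EMD(\hmu,\mu)$. We therefore have an $\ell_1$-instance-optimal scheme of
order $K$ for vectors of length $n$. For $K\le n$, such a scheme needs $M\ge cK\log(2+n/K)$, where
$c$ depends only on $C$ \cite[Chapter~11]{FR}.

\subsection{The Role of Correlation Decay}

Condition (C2) concerns the proxy and the $\ell_1$ norm. We now derive it from the usual Euclidean
notion of stability for the signal. Let $\omega_p$, $p\in\Theta\cap\Z^d$, be the hat functions of
width $w=1$, and put $\|\nu\|_{(2)}^2=\sum_p\|\omega_p\nu\|^2$. We call the separation $\zeta$
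\emph{resolvable} with constant $a>0$ if
\begin{equation}\label{eq:resolve}
\|\Psi\nu\|_2\ge a\|\nu\|_{(2)}\qquad\text{for all }\nu\in\cM-\cM .
\end{equation}
Any stable estimator forces this inequality. Suppose that $\|\hmu-\mu\|_{(2)}\le\|e\|_2/a$ for all
$\mu\in\cM$ and all $e$, given $\Psi\mu+e$. Applying the estimator to $\Psi(\mu+\mu')/2$ gives
\eqref{eq:resolve} for $\nu=\mu-\mu'$. The following theorem is proved in \ref{app:resolve}.

\begin{theorem}\label{thm:resolve}
Suppose that $\psi$ is $C^2$ and that
$\lambda(\theta,\theta')=\langle\psi(\theta),\psi(\theta')\rangle$ satisfies
$|\partial_\theta^\beta\partial_{\theta'}^\gamma\lambda|\le E(|\theta-\theta'|)$ for
$|\beta|,|\gamma|\le2$. If \eqref{eq:resolve} holds, then the matched filters on a grid of step
$\Delta$ satisfy (C1) and (C2), with $\Delta$, $b$ and $\alpha$ depending only on $d$, $E$ and $a$.
\end{theorem}

For such PDs, stable estimation of exactly sparse, uncompressed signals with unlimited computation
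already implies \eqref{eq:main}. No translation invariance is assumed.

\section{Example Applications}\label{sec:examples}

We now take $d=1$ and make the admissible separations explicit. The Fourier transform is
$\widehat g(\xi)=\int g(t)\exp(-2\pi\ii\xi t)\,dt$. The next theorem is proved in
\ref{app:examples}.

\begin{theorem}\label{thm:examples}
In each of the following cases there are filters satisfying (C1) and (C2), with constants
independent of $K$ and $L$.
\begin{itemize}
\item[(a)] \emph{Stationary correlations.} We have
$\langle\psi(\theta),\psi(\theta')\rangle=\lambda(\theta-\theta')$ for $\theta,\theta'\in\R$, where
$\lambda$ is continuous and integrable. The function $\widehat\lambda$ is positive on an open
interval of length $B\le\infty$, and $\zeta>2/B$.
\item[(b)] \emph{Time delay estimation.} We have $\psi(\theta)[n]=g(nT_s-\theta)$ for
$nT_s\in[-R,L+R]$, where $g$ is $C^2$ and $|g(t)|,|g'(t)|,|g''(t)|\le E(|t|)$. The function
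$\widehat g$ has no zero on an open interval of length $B\le\infty$, and $\zeta>2/B$. The constants
$1/T_s$ and $R$ are large enough in terms of $g$ and $\zeta$.
\item[(c)] \emph{Frequency estimation.} We have $\Theta=\R/N\Z$,
$\psi(\theta)[n]=N^{-1/2}\exp(2\pi\ii\theta n/N)$ for $0\le n<N$, and $\zeta>2$. Here
\eqref{eq:width} also holds with high probability if $\Phi$ takes $M\ge CK\log^6N$ uniformly random
samples, scaled by $\sqrt{N/M}$.
\end{itemize}
If $\lambda$ in (a) is also even, nonnegative and nonincreasing on $[0,\infty)$, then every signal
satisfying \eqref{eq:MD} belongs to a class $\cM$ for which Theorem~\ref{thm:main} holds with
$\Phi=I$ and constants depending only on $\lambda$.
\end{theorem}

For Gaussian pulses and for $\lambda(\omega)=\exp(-|\omega|)$ we have $B=\infty$, so every
$\zeta>0$ is admissible. In the second example, direct clustering needs a separation that grows like
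$\ln(r/\sigma)$, by Section~\ref{sec:direct}. Theorem~\ref{thm:gauss} applies in cases (b) and (c).

The constant $2$ in (c) cannot be lowered, in agreement with \cite{Moitra}. For $\zeta<2$ and
$N\ge K\zeta$, let
\[
\nu=\sum_{l=0}^{2K-1}(-1)^l\binom{2K-1}{l}\exp(-\pi\ii l\zeta/2)\,\delta_{l\zeta/2}.
\]
Separating even and odd $l$ shows that $\nu\in\cM-\cM$. The binomial theorem gives
$\|\Psi\nu\|_2\le(2\sin(\pi\zeta/4))^{2K-1}$. Inequality \eqref{eq:tent}, at separation $\zeta/2$,
gives $\|\nu\|\ge(\zeta/4)2^{2K-1}$. Every estimator therefore amplifies noise by a factor
exponential in $K$.

\section{Discussion and Conclusions}\label{sec:discussion}

The dependence of \eqref{eq:MD} on $K$, $r$ and $\sigma$ comes from clustering a blurred proxy.
After sharpening, $K$-median clustering succeeds at every resolvable separation, tolerates noise and
modeling error, and uses an optimal number of measurements.

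The result has three limitations. First, the local fits have constant size, but that size grows as
$\alpha$ decreases, and we solve them by general algebraic methods. We claim no practical efficiency
and report no experiments. Second, the benchmark $\OPT$ uses separated centers. Third, the ground
distance is thresholded, so the error counts the mass of a missed weak component but not its
distance from the other components.

\appendix

\section{Proof of Lemma \ref{lem:pee}}\label{app:pee}

Let $r_i=\min\{\kappa,\dist(\theta_i,\supp\mu')\}$ and
$f(\theta)=\sum_i(\bar c_i/|c_i|)(r_i-|\theta-\theta_i|)_+$. The open balls of radius $\kappa$ about
the $\theta_i$ are disjoint, so $\|f\|_{\BL}\le1$. Since $f$ vanishes on $\supp\mu'$, we have
$\int f\,d(\mu-\mu')=\sum_i|c_i|r_i$. This proves \eqref{eq:tent}.

If $\EMD(\mu,\mu')<\kappa c_{\min}$, then every $r_i<\kappa$. Each of the $K$ balls then contains an
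atom $\hp_i$ of $\mu'$, and there are no other atoms. Hence $r_i=|\theta_i-\hp_i|$, and the last
claim follows from \eqref{eq:tent}. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We write $C_d$ for constants depending only on $d$. For Lipschitz functions $f_i$ we have
\begin{equation}\label{eq:sum}
\sum_i\Bigl|\int f_i\,d\nu\Bigr|\le\|\nu\|\,
\operatorname*{ess\,sup}_\theta\sum_i\bigl(|f_i(\theta)|+|\nabla f_i(\theta)|\bigr),
\end{equation}
as one sees by testing $\nu$ against finite sums of the $f_i$ with suitable phases. If $\nu$ is
supported in a box, the supremum may be restricted to that box. Indeed, a function on the box
extends to $\Theta$ with the same $\BL$ norm, by Kirszbraun's theorem followed by projection onto a
disc.

The hat functions satisfy
\begin{equation}\label{eq:hats}
\sum_Q|\nabla\chi_Q|\le\frac{2d}{w},\qquad
\sum_Q|\chi_Q(\theta)-\chi_Q(\theta')|\le2d\min\Bigl\{1,\frac{|\theta-\theta'|}{w}\Bigr\}.
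\end{equation}
If $\|f_Q\|_{\BL}\le1$ for all $Q$, it follows that $\|\sum_Q\chi_Qf_Q\|_{\BL}\le1+2d/w$. Thus, for
$w\ge2d$,
\begin{equation}\label{eq:split}
\sum_Q\|\chi_Q\nu\|\le2\|\nu\| .
\end{equation}

Let $\gamma(w)=\sup_\theta\sum_jE(|\theta-t_j|)\min\{1,(1+|\theta-t_j|)/w\}$. Averaging each term
over the unit ball about $t_j$ and using (C1) gives
\[
\gamma(w)\le C_db\int_{\R^d}E\bigl((|x|-1)_+\bigr)\min\{1,(2+|x|)/w\}\,dx .
\]
The right side is finite and tends to zero as $w\to\infty$, by dominated convergence. In particular,
\eqref{eq:sum} gives
\begin{equation}\label{eq:Abound}
\|A\nu\|_1\le C_d\gamma(1)\|\nu\|\le C\|\nu\| .
\end{equation}

\begin{lemma}\label{lem:local}
Let $\varepsilon>0$. One can choose $w\ge2d$ and the polynomials $\pi_{Q,j}$ so that
\begin{align}
\|(A-A_Q)\nu\|_1&\le\varepsilon\|\nu\|&&\text{if }\supp\nu\subset Q,\label{eq:loc1}\\
\sum_Q\|\chi_QA\nu-A_Q(\chi_Q\nu)\|_1&\le3\varepsilon\|\nu\|&&\text{for all }\nu.\label{eq:loc2}
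\end{align}
The width, the sizes $|J_Q|$ and the degrees are bounded in terms of $d,b,E$ and $\varepsilon$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:sum} to the functions $\lambda_j(\theta)(\chi_Q(\theta)-\chi_Q(t_j))$, indexed by
pairs $(Q,j)$. By (C1) and \eqref{eq:hats},
\begin{equation}\label{eq:comm}
\sum_Q\|\chi_QA\nu-A(\chi_Q\nu)\|_1\le C_d\gamma(w)\|\nu\| .
\end{equation}
If $\theta\in Q$ and $j\notin J_Q$, then $|\theta-t_j|>w$. For $\nu$ supported in $Q$,
\eqref{eq:sum} therefore gives $\sum_{j\notin J_Q}|(A\nu)_j|\le C_d\gamma(w)\|\nu\|$. Choose $w_0\ge2d$
so that $C_d\gamma(w)\le\varepsilon/2$ for all $w\ge w_0$, and take an admissible
$w\in[w_0,2w_0]$. Then $|J_Q|\le C_dbw^d$.

On the box $Q\cap\Theta$, the functions $\lambda_j$ have $C^2$ norm at most $E(0)$. Their tensor
Bernstein polynomials converge in $C^1$ at a rate depending only on this bound, $d$ and $w$. Take
$\pi_{Q,j}$ to be such a polynomial with
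$|\lambda_j-\pi_{Q,j}|+|\nabla(\lambda_j-\pi_{Q,j})|\le\varepsilon/(2|J_Q|)$ on the box. Now
\eqref{eq:loc1} follows from \eqref{eq:sum}. Combining \eqref{eq:comm}, \eqref{eq:loc1} and
\eqref{eq:split} gives \eqref{eq:loc2}.
\end{proof}

\begin{lemma}\label{lem:residual}
Let $1/h$ be the least positive integer exceeding $C_db\|\Phi\|\sqrt K/\eta$, for a suitable $C_d$.
Then
\[
\|x_t-\Psi(\mu-\mu^{(t)})\|_2\le C_d\bigl(\|e\|_2+\eta K^{-1/2}\|\mu-\mu^{(t)}\|\bigr).
\]
\end{lemma}

\begin{proof}
The case $\Phi=I$ is immediate. Otherwise put $\nu=\mu-\mu^{(t)}$, so that $y_t=\Phi\Psi\nu+e$. Let
$I_h$ denote multilinear interpolation on the grid. Define a measure $\nu'$ on the grid by
$\int f\,d\nu'=\int I_hf\,d\nu$.

If $|\int f\,du|\le1$ for all $u\in\mathcal D$, then $\|I_hf\|_{\BL}\le\sqrt d$. By
finite-dimensional duality, $\nu'=\nu_a$ for some $a$ with $\|a\|_1\le\sqrt d\,\|\nu\|$. Next,
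$\|f-I_hf\|_{\BL}\le C_dh\|f\|_{C^2}$. Applying this to $f=\langle\psi(\cdot),x\rangle$ for unit
vectors $x$ gives $\|\Psi(\nu-\nu_a)\|_2\le C_dbh\|\nu\|$. By the choice of $h$,
\[
\mathcal J(\widehat a)\le2\mathcal J(a)\le4\|e\|_2+(4+2\sqrt d)\,\eta K^{-1/2}\|\nu\| .
\]
Each element of $\mathcal D$ has norm at most one, so $\|\nu_{\widehat a}\|\le\|\widehat a\|_1$.
Inequality \eqref{eq:width} now gives
\[
\|\Psi(\nu-\nu_{\widehat a})\|_2\le2\|e\|_2+\eta K^{-1/2}\|\nu\|+\mathcal J(\widehat a),
\]
which proves the lemma.
\end{proof}

We use Lemma~\ref{lem:local} with $\varepsilon=\alpha/72$. By (C2) and \eqref{eq:loc1},
\begin{equation}\label{eq:locstab}
\|A_Q\nu\|_1\ge\tfrac\alpha2\|\nu\|\qquad\text{for }\nu\in\cM-\cM\text{ supported in }Q .
\end{equation}
The minimum in step 7 is attained. Indeed, the admissible positions form a compact set, and
\eqref{eq:locstab} and \eqref{eq:tent} with $\mu'=0$ show that the objective tends to infinity with
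the amplitudes.

\paragraph{Contraction}
Fix any $\mu_*\in\cM$ and put $\tau=\mu-\mu_*$. Let $\mu_Q^{(t)}$ be the local fits whose sum is
$\mu^{(t)}$, with $\mu_Q^{(0)}=0$, and define
\[
\rho_t=\sum_Q\|\mu_Q^{(t)}-\chi_Q\mu_*\| .
\]
Consider iteration $t$ and put $\nu=\mu_*-\mu^{(t)}$. Then $\|\nu\|\le\rho_t$. By
Lemma~\ref{lem:residual} and (C1),
\[
v=A\nu+A\tau+g,\qquad
\|g\|_2\le C_db\bigl(\|e\|_2+\eta K^{-1/2}(\rho_t+\|\tau\|)\bigr).
\]
Define the local data errors
\[
s_Q=\|z_Q-A_Q(\chi_Q\mu_*)\|_1=\|\chi_Qv-A_Q(\chi_Q\nu)\|_1 .
\]
Let $S_*$ be the set of windows with $\chi_Q\mu_*\ne0$. At most $2^d$ hat functions are nonzero at
any point, so $|S_*|\le2^dK$. The windows in $S\cup S_*$ thus contain at most $C_dbw^dK$ locations
$t_j$. We bound the contribution of $A\nu$ by \eqref{eq:loc2}, that of $A\tau$ by
\eqref{eq:Abound}, and that of $g$ by Cauchy--Schwarz over these locations. This gives
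\begin{equation}\label{eq:sQ}
\sum_{Q\in S\cup S_*}s_Q\le3\varepsilon\rho_t+C\|\tau\|
+C_1\bigl(\sqrt K\,\|e\|_2+\eta\rho_t+\eta\|\tau\|\bigr),
\end{equation}
where $C_1$ does not depend on $\eta$.

Now let $d_Q=\|A_Q(\mu_Q^{(t+1)}-\chi_Q\mu_*)\|_1$. There are three cases.
\begin{itemize}
\item If $Q\in S$, then $\chi_Q\mu_*$ belongs to $\cM$ and is supported in $Q$. It is therefore
feasible in step 7, and $d_Q\le2s_Q$.
\item Since $|S|\ge|S_*|$, we can assign to each $Q\in S_*\setminus S$ a distinct
$Q'\in S\setminus S_*$. The selection rule gives $\|z_Q\|_1\le\|z_{Q'}\|_1=s_{Q'}$. Hence
$d_Q\le s_Q+s_{Q'}$.
\item If $Q\notin S\cup S_*$, then $d_Q=0$.
\end{itemize}
Summing and using \eqref{eq:locstab}, we obtain
$\rho_{t+1}\le(6/\alpha)\sum_{Q\in S\cup S_*}s_Q$. We have $18\varepsilon/\alpha=1/4$, and we choose
$\eta=\alpha/(24C_1)$. Then \eqref{eq:sQ} yields
\[
\rho_{t+1}\le\tfrac12\rho_t+C\bigl(\|\tau\|+\sqrt K\,\|e\|_2\bigr).
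\]
By \eqref{eq:split}, $\rho_0\le2\|\mu_*\|\le2\|\mu\|+2\|\tau\|$. Therefore
\begin{equation}\label{eq:rhoT}
\rho_T\le C\bigl(\|\tau\|+\sqrt K\,\|e\|_2+2^{-T}\|\mu\|\bigr).
\end{equation}

\paragraph{Clustering}
Apply \eqref{eq:tent} to $\mu_Q^{(T)}\in\cM$ and $\chi_Q\mu_*$, and sum over $Q$. Since
$\min\{2,x\}\le(2/\kappa)\min\{\kappa,x\}$ for $x\ge0$,
\[
\int\min\{2,\dist(\theta,\supp\mu_*)\}\,d|\mu^{(T)}|(\theta)\le2\rho_T/\kappa .
\]
So some $K$ centers have cost at most $2\rho_T/\kappa$ for $\mu^{(T)}$. Replacing each center by the
nearest atom of $\mu^{(T)}$ at most doubles the cost. The clustering in step 9 thus has cost at most
$C\rho_T$, and $\|\hmu-\mu^{(T)}\|\le C\rho_T$. (If $\mu^{(T)}$ has at most $K$ atoms, then
$\hmu=\mu^{(T)}$.) It follows that
\[
\EMD(\hmu,\mu)\le C\rho_T+\rho_T+\|\tau\| .
\]
The algorithm does not depend on $\mu_*$. Inserting \eqref{eq:rhoT} and taking the infimum over
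$\mu_*$ proves \eqref{eq:main}.

\paragraph{Running time}
A window holds a bounded number of $\zeta$-separated atoms. Step 7 is therefore a semialgebraic
problem with a bounded number of variables and polynomials, all of bounded degree. Cylindrical
algebraic decomposition \cite{BPR} finds a minimizer in a bounded number of operations. Every iterate
has $O(K)$ atoms, and there are $O(L^d)$ windows.

Problem \eqref{eq:program} has $O((L/h)^d)$ variables, and the vectors $\Phi\Psi u$,
$u\in\mathcal D$, have norm at most $b\|\Phi\|$. Its minimizers satisfy
$\|a\|_1\le2\sqrt K\|y_t\|_2/\eta$, and its minimum is at least
$\|y_t\|_2\min\{2,\eta/(b\|\Phi\|\sqrt K)\}$. Projected subgradient descent therefore reaches twice
the minimum in polynomially many steps. The remaining steps are also polynomial. \qed

\section{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}

We bound a Gaussian width by Maurey's empirical method, as Bellec \cite{Bellec} does for polytopes,
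applying it at each dyadic scale. Put $n=L^d$. Let $\mathcal K\subset\R^N$ be the closed symmetric
convex hull of the real and imaginary parts of all $\psi(\theta)$ and $\partial_l\psi(\theta)$. For
$z\in\R^N$ we have $|z^{\mathsf T}\Psi\nu|\le C\|\nu\|\sup_{x\in\mathcal K}z^{\mathsf T}x$. By
convex separation, the real and imaginary parts of $\Psi\nu$ lie in $C\|\nu\|\mathcal K$.

The generators of $\mathcal K$ are bounded Lipschitz functions of $\theta$. Rounding $\theta$ down
to the grids of step $2^{-j}$ and telescoping gives
\[
\mathcal K\subset\sum_{j\ge0}2^{-j}\operatorname{conv}D_j ,
\]
where $D_j$ is a symmetric set of at most $Cn2^{dj}$ vectors of norm at most $C$.

Fix an integer $k\ge1$ and let $\mathcal T$ be the set of unit vectors in $\sqrt k\,\mathcal K$.
Write $x\in\mathcal T$ as $\sqrt k\sum_j2^{-j}x_j$ with $x_j\in\operatorname{conv}D_j$. Put
$j_0=\lceil\log_2k\rceil$, and let $x'$ be the part of this sum with $j>j_0$. Then $\|x'\|_2\le C$.

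For $j\le j_0$, let $\widetilde x_j$ be the average of $k_j=\lceil k2^{-j}\rceil$ independent random
elements of $D_j$ with mean $x_j$, independently for each $j$. Put
$\widetilde x=\sqrt k\sum_{j\le j_0}2^{-j}\widetilde x_j$. Then $\mathbb E\widetilde x=x-x'$ and
\[
\mathbb E\|\widetilde x-\mathbb E\widetilde x\|_2^2\le C\sum_jk4^{-j}/k_j\le C ,
\]
so $\mathbb E\|\widetilde x\|_2\le C$. The vector $\widetilde x$ lies in a finite set $\mathcal F$
that does not depend on $x$. Counting multisets and using $k2^{-j}\le k_j\le3k2^{-j}$ gives
\[
\log|\mathcal F|\le\sum_{j\le j_0}k_j\bigl(1+\log(1+|D_j|/k_j)\bigr)\le Ck\log(2+n/k).
\]
For each fixed $g\in\R^N$,
\[
\langle g,x-x'\rangle=\mathbb E\langle g,\widetilde x\rangle
\le C\max_{z\in\mathcal F\setminus\{0\}}|\langle g,z\rangle|/\|z\|_2 .
\]
Now let $g$ be standard Gaussian. The usual bound for the maximum of finitely many Gaussian
variables shows that $W=\mathbb E\sup_{x\in\mathcal T}\langle g,x\rangle$ satisfies
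\[
W\le C\sqrt{\log(2|\mathcal F|)}+C\sqrt k\sum_{j>j_0}2^{-j}\sqrt{\log(2|D_j|)}
\le C\sqrt{k\log(2+n/k)} .
\]

Gordon's theorem \cite[Theorem~9.21]{FR} states that
$\sqrt M\inf_{x\in\mathcal T}\|\Phi x\|_2\ge M/\sqrt{M+1}-W-u$ with probability at least
$1-\exp(-u^2/2)$. Take $u=\sqrt M/10$ and $M\ge100W^2$. Then $\|\Phi x\|_2\ge1/2$ on $\mathcal T$.
By scaling, every $x\in R\mathcal K$ satisfies $\|x\|_2\le\max\{2\|\Phi x\|_2,R/\sqrt k\}$. Apply
this to the real and imaginary parts of $\Psi\nu$ to get
\[
\|\Psi\nu\|_2\le2\|\Phi\Psi\nu\|_2+Ck^{-1/2}\|\nu\| .
\]
The choice $k=\lceil C^2K/\eta^2\rceil$ proves the theorem. \qed

\section{Proof of Theorem \ref{thm:resolve}}\label{app:resolve}

Take $1/\Delta$ to be an integer, and let the $t_j$ run over $\Theta\cap\Delta\Z^d$. The Gram matrix
of the filters has bounded absolute row sums, so (C1) holds.

To prove (C2), fix $\nu\in\cM-\cM$ and let $F(\theta')=\int\lambda(\theta,\theta')\,d\nu(\theta)$,
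so that $(A\nu)_j=F(t_j)$. Let $U_p$ be the support of $\omega_p$ in $\Theta$, and put
$F_p=\|F\|_{C^1(U_p)}$. We use windows of a width $w\ge1$ to be chosen. Write $p\sim Q$ if $U_p$
meets $Q$, and put $m_Q=\|\chi_Q\nu\|_{(2)}$.

Let $H_Q(\theta,\theta')=\lambda(\theta,\theta')(\chi_Q(\theta)-\chi_Q(\theta'))$. Since
$\chi_Q\nu\in\cM-\cM$,
\begin{equation}\label{eq:expand}
a^2m_Q^2\le\|\Psi(\chi_Q\nu)\|_2^2
=\int\chi_QF\,d\overline{\chi_Q\nu}
+\sum_{Q'}\iint H_Q\,d(\chi_{Q'}\nu)(\theta)\,d\overline{\chi_Q\nu}(\theta').
\end{equation}
Inserting $\sum_p\omega_p=1$ bounds the modulus of the first term by $Cm_Q\sum_{p\sim Q}F_p$.

For $|\beta|,|\gamma|\le1$ we have, almost everywhere,
\[
|\partial_\theta^\beta\partial_{\theta'}^\gamma H_Q|
\le C\,E(|\theta-\theta'|)\min\{1,(1+|\theta-\theta'|)/w\}.
\]
Let $G_{pp'}$ be the supremum of the right side over $U_p\times U_{p'}$. For measures $\nu_1$ on
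$U_p$ and $\nu_2$ on $U_{p'}$, using the definition of the norm in each variable gives
$|\iint H_Q\,d\nu_1\,d\bar\nu_2|\le CG_{pp'}\|\nu_1\|\|\nu_2\|$. The term of \eqref{eq:expand}
indexed by $Q'$ is therefore at most $CV_{QQ'}m_Qm_{Q'}$ in modulus, where $V_{QQ'}$ is the spectral
norm of $(G_{pp'})_{p\sim Q',\,p'\sim Q}$.

Let $s$ be the distance between the centers of $Q$ and $Q'$. For each $Q'$, there are at most $C_d$
windows $Q$ with $s\le12\sqrt d\,w$. For these, the Schur test gives
$V_{QQ'}\le\sup_p\sum_{p'}G_{pp'}$, which tends to zero as $w\to\infty$ by dominated convergence.
For the other windows, the matrix has at most $C_dw^d$ rows and columns, and its entries are at most
$CE(s/2)$. Their norms thus sum to at most $C\int_{|x|\ge w}E(|x|)\,dx$. Hence
$\sup_{Q'}\sum_QV_{QQ'}\to0$, at a rate depending only on $d$ and $E$.

Fix $w$ so that $C\sup_{Q'}\sum_QV_{QQ'}\le a^2/2$. Divide \eqref{eq:expand} by $m_Q$ when
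$m_Q\ne0$, and sum over $Q$. This gives $\sum_Qm_Q\le C\sum_pF_p$, and so
\begin{equation}\label{eq:l1}
\|\nu\|\le\sum_Q\sum_{p\sim Q}\|\omega_p\chi_Q\nu\|\le C_dw^{d/2}\sum_Qm_Q\le C\sum_pF_p .
\end{equation}
Comparing $F$ with its multilinear interpolant at step $\Delta$ gives
\[
F_p\le C_d\Delta^{-1}\max_{t_j\in U_p}|F(t_j)|+C_d\Delta\|F\|_{C^2(U_p)} .
\]
Moreover $\sum_p\|F\|_{C^2(U_p)}\le C\|\nu\|$. To see this, choose for each $p$ a point and a
derivative at which the norm is attained, and apply \eqref{eq:sum}. Thus \eqref{eq:l1} gives
$\|\nu\|\le C\Delta^{-1}\|A\nu\|_1+C\Delta\|\nu\|$, with $C$ independent of $\Delta$. Choosing
$\Delta\le1/(2C)$ proves (C2). \qed

\section{Proof of Theorem \ref{thm:examples}}\label{app:examples}

The spectrum of a bounded function is the support of its distributional Fourier transform. The next
lemma is a bounded-interpolation version of the Ingham-type theorems with weakened gap conditions
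\cite{BKL}. We prove it in the form that we need.

\begin{lemma}\label{lem:interp}
Let $\Gamma\subset\R$ be a union of two $\zeta$-separated sets. Suppose that it is also a union of
$m$ sets $\Gamma_i$, each $\ell$-separated. Let $I$ be a compact interval with $|I|>m/\ell$. For
every $f$ with $\|f\|_{\BL}\le1$ there is a continuous $F$ with spectrum in $I$ such that $F=f$ on
$\Gamma$ and $\sup|F|\le C(\zeta,m,\ell,I)$. If $\Gamma$ and $f$ are $N$-periodic, then $F$ can be
taken $N$-periodic.
\end{lemma}

\begin{proof}
Fix $B_1$ with $1/\ell<B_1<|I|/m$. Ingham's inequality \cite{Ingham} states that
\[
\int_{-B_1/2}^{B_1/2}\Bigl|\sum_\gamma a_\gamma\exp(2\pi\ii\gamma\xi)\Bigr|^2d\xi
\ge c(\ell,B_1)\sum_\gamma|a_\gamma|^2
\]
for finite sums over any $\ell$-separated set, where $c(\ell,B_1)>0$. Given $p\in\R$, apply it to
$\{p\}\cup\{\gamma\in\Gamma_i:|\gamma-p|\ge\ell\}$. The exponential indexed by $p$ has distance at
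least $\sqrt c$ from the span of the others. So there is $u_i\in L^2[-B_1/2,B_1/2]$, of norm at most
$c^{-1/2}$, such that $G_i(x)=\int u_i(\xi)\exp(2\pi\ii x\xi)\,d\xi$ equals one at $p$ and vanishes
at the other points.

Fix a Schwartz function $\phi$ with $\phi(0)=1$ whose spectrum lies in the interval of length
$|I|-mB_1$ concentric with $I$. The function $G^p(x)=\phi(x-p)\prod_iG_i(x)$ has spectrum in $I$,
equals one at $p$, and vanishes on $\Gamma\setminus(p-\ell,p+\ell)$. It and its derivative decay
faster than any power of $|x-p|$, uniformly in $p$ and $\Gamma$. Hence there is a constant
$h_0\in(0,\ell)$ with $|G^p|\ge1/2$ on $[p-h_0,p+h_0]$.

For $p\in h_0\Z$ let $f_p(x)=f(x)(1-|x-p|/h_0)_+/G^p(x)$, taken to be zero outside this interval.
Then $\|f_p\|_{\BL}\le C$. Let $P_p$ be the polynomial interpolating $f_p$ at the at most $2m$
points of $\Gamma\cap(p-\ell,p+\ell)$, listed in increasing order, with $P_p=0$ if there are none.
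The divided differences of orders zero and one are bounded by $\|f_p\|_{\BL}$. Any three consecutive
points span a length of at least $\zeta$, so the recursion for divided differences bounds those of
higher order. Newton's formula gives $|P_p(x)|\le C(1+|x-p|)^{2m}$.

The series $F=\sum_pP_pG^p$ therefore converges boundedly and locally uniformly, and its spectrum
lies in $I$. At $\gamma\in\Gamma$ its terms equal $f(\gamma)(1-|\gamma-p|/h_0)_+$, so
$F(\gamma)=f(\gamma)$.

In the periodic case, consider the averages $k^{-1}\sum_{l=0}^{k-1}F(\cdot+lN)$. They have the same
properties and are equicontinuous by Bernstein's inequality. A locally uniform subsequential limit is
the required periodic function.
\end{proof}

For $\nu\in\cM-\cM$, apply the lemma to $\Gamma=\supp\nu$ with $m=2$ and $\ell=\zeta$. If
$|I|>2/\zeta$, we obtain
\begin{equation}\label{eq:dual}
\|\nu\|\le C\sup\Bigl\{\Bigl|\int F\,d\nu\Bigr|:\ \sup|F|\le1,\ F\text{ has spectrum in }I\Bigr\}.
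\end{equation}
On the torus we lift $\supp\nu$ to $\R$, and the supremum is over periodic $F$. If $K\le K_0$, then
\eqref{eq:dual} holds on $[0,L]$ for every $\zeta>0$ and every nondegenerate $I$, with $C$ depending
also on $K_0$. For this, split $\Gamma$ into at most $2K_0$ singletons and take $\ell$ large.

Let $W:\R\to[0,1]$ be smooth, equal to one near $I$, and supported in an interval of length less
than $1/\Delta$. Put $\Omega(x)=\int W(\xi)\exp(2\pi\ii x\xi)\,d\xi$, a Schwartz function. Poisson
summation gives, for every $F$ in \eqref{eq:dual},
\begin{equation}\label{eq:shannon}
F(\theta)=\Delta\sum_{j\in\Z}F(j\Delta)\,\Omega(\theta-j\Delta).
\end{equation}

\paragraph{Case (a)}
Choose $I$ and $\supp W$ inside the interval where $\widehat\lambda>0$. By Bochner's theorem,
$\psi(\theta)\mapsto\exp(2\pi\ii\theta\xi)$ identifies the closed span of the PD with
$L^2(\widehat\lambda\,d\xi)$. Let $t_j=j\Delta$, and let $\varphi_j$ correspond to
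$\Delta W(\xi)\exp(2\pi\ii t_j\xi)/\widehat\lambda(\xi)$. Then
$\lambda_j(\theta)=\Delta\Omega(\theta-t_j)$. Parseval's identity gives
$\sum_j|\langle x,\varphi_j\rangle|^2\le\Delta\|x\|_2^2/\min_{\supp W}\widehat\lambda$, so (C1)
holds. By \eqref{eq:shannon}, $|\int F\,d\nu|\le\sup|F|\,\|A\nu\|_1$. Thus (C2) follows from
\eqref{eq:dual}.

\paragraph{Case (b)}
Use the standard basis as filters, with $t_n=nT_s$. Then (C1) holds. Put $u=g*\nu$, so that
$(A\nu)_n=u(nT_s)$. Choose $I$ so that $\widehat g$ has no zero on $-I$. By Wiener's lemma there is
$q\in L^1(\R)$ with $\widehat q\,\widehat g=1$ near $-I$. For $F$ in \eqref{eq:dual} we then have
$\int F\,d\nu=\int F\,(q*u)$, and so $\|\nu\|\le C\|u\|_{L^1}$.

The integral version of \eqref{eq:sum} gives $\|u'\|_{L^1}\le C\|\nu\|$. It also bounds the integral
of $|u|$ outside $[1-R,L+R-1]$ by $2\|\nu\|\int_{|t|\ge R-1}E(|t|)\,dt$. For $T_s\le1$, comparison
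with a Riemann sum now gives
\[
\|\nu\|\le CT_s\|A\nu\|_1+C\Bigl(T_s+\int_{|t|\ge R-1}E(|t|)\,dt\Bigr)\|\nu\| ,
\]
with $C$ independent of $T_s$ and $R$. The last term can be absorbed when $1/T_s$ and $R$ are large.

\paragraph{Case (c)}
Take $\Delta=1$, and choose $I$ and $\supp W$ inside $(0,1)$. This is possible because $\zeta>2$.
For $0\le j<N$ put $t_j=j$ and $\varphi_j[n]=W(n/N)\psi(j)[n]$. Poisson summation gives
$\lambda_j(\theta)=\sum_{l\in\Z}\Omega(\theta-j+lN)$. These functions decay rapidly in the distance
on the torus, uniformly in $N$. The $\psi(j)$ form an orthonormal basis, so (C1) holds. For periodic
$F$, \eqref{eq:shannon} reads $F=\sum_jF(j)\lambda_j$, and (C2) follows from \eqref{eq:dual}.

For random sampling, let $U$ be the unitary matrix with columns $\psi(j)$, and put
$z=U^{H}\Psi\nu$. Summation by parts bounds $|\langle\psi(\theta),\psi(j)\rangle|$ and
$|\langle\psi'(\theta),\psi(j)\rangle|$ by $C/(1+|\theta-j|)$. Hence \eqref{eq:sum} gives
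$\|z\|_1\le C\log N\,\|\nu\|$. If $M\ge Ck\log^4N$, then with high probability $\Phi U$ has
restricted isometry constant at most $1/2$ at order $k$ \cite[Chapter~12]{FR}. Sort the entries of
$z$ by decreasing magnitude into blocks $z_0,z_1,\dots$ of size $k$. Then
$\sum_{i\ge1}\|z_i\|_2\le\|z\|_1/\sqrt k$, and therefore
\[
\|z\|_2\le\sqrt2\,\|\Phi Uz\|_2+(1+\sqrt3)\|z\|_1/\sqrt k .
\]
Taking $k=\lceil CK\log^2N/\eta^2\rceil$ gives \eqref{eq:width}.

\paragraph{Comparison with \eqref{eq:MD}}
Let $(-B/2,B/2)$ be the largest interval about zero on which $\widehat\lambda>0$. We claim that
$\lambda(1/B)>0$. This is clear if $B=\infty$. Otherwise put $R=1/B$ and suppose that
$\lambda(R)=0$. Then $\lambda$ vanishes beyond $R$, and
\[
\widehat\lambda(B/2)=2\int_0^{R/2}\bigl(\lambda(\omega)-\lambda(R-\omega)\bigr)
\cos(\pi\omega/R)\,d\omega>0,
\]
which contradicts the choice of $B$. By continuity there is $\zeta_1>2/B$ with
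$\int_{\zeta_1/2}^\infty\lambda>0$.

For $K\ge2$, condition \eqref{eq:MD} implies
\[
\int_{\zeta/2}^\infty\lambda\le\frac{\Lambda(\infty)}{2K-1},
\]
because $r\ge1$ and $\Lambda(\sigma)\le2\Lambda(0)=\Lambda(\infty)$. The left side equals
$\Lambda(\infty)/2$ at $\zeta=0$, so $\zeta\ge\zeta_0$ for some $\zeta_0(\lambda)>0$. If
$\zeta\ge\zeta_1$, we apply case (a) with separation $\zeta_1$. If $\zeta<\zeta_1$, the same
inequality gives $K\le K_0(\lambda)$. We then apply the proof of case (a) with separation $\zeta_0$
and the version of \eqref{eq:dual} for bounded $K$. That version also covers $K=1$. In all cases the
constants depend only on $\lambda$. \qed

\end{document}
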